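# Quasi-Polynomial Bounds for Error-Free Localizers of Finite State Machines Without Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localizer drives a black box with at most $n$ states, without reset, until the responses of one visited state to $p$ given input sequences are known with certainty. It is not promised that these sequences distinguish the states. The localizer of Groz, Simao, Petrenko and Oriat applies $(2n)^{p-1}$ sequences. We ask how many are needed. When the sequences are single inputs, we prove that every localizer, even an adaptive one, needs $\binom{p+k}{k+1}$ inputs in the worst case, where $k=\lfloor\log_2 n\rfloor$. Adapting a non-explicit construction of Xu and Regan, we show that $(np)^{O(\log n)}$ inputs suffice. The optimal length is therefore $p^{\Theta(\log n)}$ when $p\ge n^{\epsilon}$, for any fixed $\epsilon>0$. For $p=3$, the original localizer is optimal up to a logarithmic factor.

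**Keywords:** Finite State Machines, testing without reset, locating sequences, lower bounds.

## 1 Introduction

To infer a model of a reactive system, a tester must learn how a single state responds to several tests. Without a reset this is difficult. The first test moves the system away, and the tester cannot see whether it has come back.

Groz, Simao, Petrenko and Oriat [6] solve this problem with a *localizer*, derived from the locating sequences of Hennie [7, 10]. Given a bound $n$ on the number of states and a set $Z$ of $p$ input sequences, it returns all responses to $Z$ of one visited state. They stress that it is correct for every $Z$, whether or not $Z$ characterizes the states. Its nested loops apply $(2n)^{p-1}$ sequences, which is why their inference method is exponential in $p$. In this paper we ask how much of this cost the guarantee itself forces.

Classical results leave the question open. Combination locks [9] make it exponentially expensive to identify a whole machine, but a localizer only has to describe one state of its own choice. The polynomial methods of Rivest and Schapire [11] and of Yannakakis and Lee [14] allow a probability of error, and on general machines they need an equivalence oracle or a specification. Later methods without reset, such as [5], revise their guesses as testing proceeds. We know of no earlier superpolynomial lower bound for localizers.

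Our main result is such a bound (Theorem 1). Suppose that $Z$ consists of single inputs, the black box has $m$ states, and $n\ge 2^k m$. Then no trace with fewer than $\binom{p+k}{k+1}-m+1$ inputs determines the responses of any visited state. This holds for every black box. For large $p$, each doubling of the bound $n$ thus multiplies the lower bound by about $p/k$. The theorem extends to all prefix-free sets $Z$, and gives $n^{\Omega(\log n)}$ even with two input symbols. The proof builds a cascade of flip-flops, in the sense of Krohn and Rhodes [8]. A binomial bound of similar shape is known for universal trees [3].

We also show that an exponential length is unnecessary (Theorem 2). The closest earlier work is that of Xu and Regan [13, Section 2.5], who construct "common return" words of quasi-polynomial length for the separating words problem. The sweeps, the random walk estimates and the width argument in our upper bound are theirs. We add weights on the edges, so that a round costs only a factor $p^2$ in the alphabet size, and a final step that produces a localizer. In turn, our lower bound shows that their bound on common returns is optimal for alphabets as large as the state set.

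Section 2 gives the definitions. Section 3 describes how to refute a short experiment, and Section 4 describes the new localizer. Section 5 contains an example. The proofs and the resulting bounds are in Section 6. Section 7 examines the assumptions, and Section 8 lists open problems.

## 2 Definitions

### 2.1 Basic definitions

An *automaton* over an alphabet $\Gamma$ is a finite set of states with complete deterministic transitions. We write $s\cdot w$ for the state reached from $s$ by the word $w$. A run *saturates* a state if, for every letter of $\Gamma$, it reads that letter in that state at least once. An automaton is *counter-free* if $s\cdot w^j=s$ with $j\ge1$ always implies $s\cdot w=s$.

A *Finite State Machine* (FSM) is an automaton over a finite input set $I$ whose transitions carry outputs from a finite set $O$, with $|O|\ge2$. A *trace* is the sequence of input/output pairs along a run. As in [6], black boxes belong to the class $\mathcal M_n$ of minimal, strongly connected FSMs with at most $n$ states. Minimization preserves traces and strong connectivity, so we need not check minimality of the machines we build.

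### 2.2 Definitions for localization

Let $Z$ be a set of $p$ nonempty input sequences. The *signature* of a state is the list of its responses to the members of $Z$. A member that is a prefix of another adds no information, so we take $Z$ to be prefix-free.

A trace $\omega$ with a position $t$ is an *$n$-certificate* if all runs that produce $\omega$, from any state of any machine in $\mathcal M_n$, have the same signature after $t$ inputs. A *localizer* is a testing strategy that always ends with an $n$-certificate. It may be adaptive or randomized, and it may choose $t$ afterwards.

We write $L(n,p)$ for the least worst-case number of inputs of a localizer when $Z=I$ and $|I|=p$. By [6], $L(n,p)\le(2n)^{p-1}$.

A word is *$N$-locating* if its run from any state of any automaton with at most $N$ states saturates the state in which it ends.

## 3 Refutation procedure

Given a short word $u$, we want a small automaton in which $u$ returns to its start state without saturating it.

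The building block is a *flag*, a two-state automaton given by a set of letters $\Delta$ and a letter $c\in\Delta$. The letter $c$ turns the flag on, the other letters of $\Delta$ turn it off, and letters outside $\Delta$ leave it unchanged. A letter is *passed* if it belongs to $\Delta$ and the flag is on just before it is read.

We need the flag to be on at the end of $u$, so $c$ must be the last letter of $u$ that lies in $\Delta$. If $\Delta$ contains only rare letters, then $c$ is rare and few letters are passed. The passed letters form a shorter instance of the same problem.

**Procedure** $\mathrm{Refute}(u,\Gamma,k)$, for $|\Gamma|=p$ and $|u|<\binom{p+k}{k+1}$

1. If some letter of $\Gamma$ is absent from $u$, return the one-state automaton and its state.
2. Order the letters $a_1,\dots,a_p$ so that their numbers of occurrences in $u$ satisfy $f_1\le\dots\le f_p$.
3. Find the least $r$ with $f_r<\binom{r+k-1}{k}$. Put $\Delta=\{a_1,\dots,a_r\}$, and let $c$ be the last letter of $u$ that lies in $\Delta$.
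4. Run the flag $(\Delta,c)$ on $u$, starting with the flag on. Let $y$ be the word of passed letters.
5. Let $(A',s')=\mathrm{Refute}(y,\Delta,k-1)$.
6. Return the automaton that runs the flag and feeds the passed letters to $A'$, together with the state $(\mathrm{on},s')$.

## 4 Localizer procedure

We construct an $N$-locating word over an alphabet $\Gamma$ of $p$ letters, for $N\ge2$. The localizer takes $N=n^2$ and $\Gamma=Z$ and applies this word. It then reports the final signature of any run in $\mathcal M_n$ that agrees with the trace.

A *table* is an automaton over $\Gamma$ on the states $1,\dots,N$. There are $N^{Np}$ tables, and smaller automata can be padded with unused states. We fix

$$\gamma=\frac1{8N^2},\quad \theta=\frac{\gamma}{16N^3},\quad J=8N^2p,\quad K=\frac J\theta,\quad \eta=\frac{\theta^2}K,\quad \rho=\frac{\eta\gamma^2}{12},\quad D=\frac4{\gamma\rho}.$$

The procedure maintains a list of $K$ words, called *blocks*, with repetitions allowed. For each letter $a$, some block $x_a$ begins with $a$. On a table, the blocks define a graph with an edge from $s$ to $s\cdot x$ for each block $x$. *Components* are the strongly connected components of this graph. A component is *closed* if no edge leaves it.

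A *walk* is a random word built from the empty word as follows. At each step we stop with probability $\rho$, and otherwise append a uniformly chosen block. A *short walk* is a walk that is replaced by the empty word if it has more than $D$ blocks.

A state $t$ is *stable* if a walk from $t$ ends at $t$ with probability at least $\gamma$. A word is *good* for a table if it takes every state to a stable state. A *sweep* is a product $F=v_1\cdots v_J$ of outcomes of the short walk such that, for every table, at least half of the $v_i$ are good.

**Procedure** $\mathrm{Locate}(N,\Gamma)$

1. Start with the list that contains each letter $K/p$ times.
2. Repeat the following round $\lfloor\log_2N\rfloor$ times.
   - (a) Choose a sweep $F=v_1\cdots v_J$.
   - (b) Let $X=v_1\cdots v_i\,v\,v_{i+1}\cdots v_J\,F^b$. Here $i\in\{1,\dots,J\}$ and $b\in\{N,\dots,2N-1\}$ are uniform, $v$ is a short walk, and the three are independent.
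   - (c) Choose $K-p$ outcomes of $X$ such that, on every table, whenever $\Pr[s\cdot X=t]\ge4\theta$, at least $\theta K$ of them take $s$ to $t$.
   - (d) Replace the list by these outcomes and the $p$ words $x_aF^N$.
3. Choose a sweep $F$ for the final list.
4. For each letter $a$, choose $Y_a=y_1x_a\,y_2x_a\cdots y_Kx_a$, where each $y_j$ is a block or is empty. We require that on every table, for all $s,t$ in a common closed component, the run of $Y_a$ from $s$ begins some copy of $x_a$ in $t$.
5. Return $F$ followed by all the words $Y_a$.

The rounds make every component a complete graph. The last sweep moves the run into a closed component, and the words $Y_a$ saturate all its states.

## 5 Example of a refutation

Let $Z=I=\{a,b,c\}$ and $u=aabacbbcc$. Read cyclically, $u$ contains every pair of letters. Suppose the black box answers $0$ throughout. Since $|u|=9<\binom53$, we may call $\mathrm{Refute}$ with $k=2$.

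The first flag has $\Delta=\{a,b,c\}$ and is turned on by $c$. It passes the word $abc$. The second flag has $\Delta=\{a,b\}$ and is turned on by $b$. It passes only $a$, so the recursion stops. Writing $1$ for on, the run is as follows.

| Input | | $a$ | $a$ | $b$ | $a$ | $c$ | $b$ | $b$ | $c$ | $c$ |
|---|---|---|---|---|---|---|---|---|---|---|
| State reached | 11 | 00 | 00 | 00 | 00 | 10 | 01 | 01 | 11 | 11 |

The input $b$ is never applied in state $11$. Give that transition the output $1$, and all others the output $0$. This four-state machine and the constant one-state machine both produce the observed trace, but their final signatures differ.

## 6 Proofs and complexity

### 6.1 Proof of the lower bound

**Theorem 1.** Let $Z$ be a prefix-free set of $p$ nonempty sequences of length at most $\ell$, and put $d=1+(p+1)(\ell-1)$. Let $B\in\mathcal M_n$ have $m$ states, and let $k\ge0$ be an integer with $2^kmd\le n$. Then every $n$-certificate produced by $B$ has at least
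$$\binom{p+k}{k+1}-m+1$$
inputs.

For single inputs, $d=1$. We first prove that the refutation procedure is correct.

**Lemma 1.** If $|\Gamma|=p$ and $|u|<\binom{p+k}{k+1}$, then $\mathrm{Refute}(u,\Gamma,k)$ returns a counter-free automaton with at most $2^k$ states and a state $s$ such that $s\cdot u=s$ and the run of $u$ from $s$ does not saturate $s$.

**Proof.** We use induction on $k$, for all alphabets at once. The claim is clear if step 1 applies. It always applies for $k=0$, since then $|u|<p$. Otherwise,
$$\sum_{r=1}^p f_r=|u|<\binom{p+k}{k+1}=\sum_{r=1}^p\binom{r+k-1}{k},$$
so step 3 finds some $r$.

Let $u'$ be the subsequence of $u$ formed by its letters in $\Delta$. It ends with $c$, so the flag is on at the end of $u$. The passed letters are the first letter of $u'$ and the successor in $u'$ of each $c$ except the last. Hence $|y|$ equals the number of occurrences of $c$, and
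$$|y|\le f_r<\binom{r+k-1}{k}.$$
Since $|\Delta|=r$, the induction hypothesis applies to step 5.

The returned automaton has at most $2\cdot2^{k-1}$ states, and $u$ takes $s=(\mathrm{on},s')$ to $(\mathrm{on},s'\cdot y)=s$. A letter of $\Delta$ read in $s$ is passed to $A'$ in state $s'$. As $y$ does not saturate $s'$, some letter of $\Delta$ is never read in $s$.

Finally, suppose $(f,q)\cdot w^j=(f,q)$. The word $w$ acts on the flag as the identity or as a constant, so it fixes $f$. Every copy of $w$ therefore passes the same word $w'$, and $q\cdot w'^j=q$. Since $A'$ is counter-free, $q\cdot w'=q$. QED.

**Proof of Theorem 1.** Suppose $B$ produces a trace $\omega$ whose input sequence $\sigma$ satisfies $|\sigma|+m-1<\binom{p+k}{k+1}$. Fix any position $t$, and let $s_t$ be the state of $B$ there. We build a second machine that produces $\omega$ with another signature at $t$.

Append at most $m-1$ inputs to $\sigma$ so that $B$ returns to the state where the trace began. Rotate the resulting word to begin at position $t$, and call it $u$. Then $s_t\cdot u=s_t$.

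Cut $u^\ell$ into $|u|$ segments of length $\ell$. Each segment has at most one prefix in $Z$, and these prefixes form a word $y$ over the alphabet $Z$ with $|y|\le|u|$. Lemma 1 gives an automaton $A$ over $Z$ with at most $2^k$ states, a state $q$ with $q\cdot y=q$, and a member $z\in Z$ that this run never reads in $q$.

The word $y$ can be extracted by a decoder with at most $d$ states. Its states are the proper prefixes of members of $Z$, of which there are at most $1+p(\ell-1)$, and $\ell-1$ states for waiting until the segment ends. Form the product of $B$, the decoder and $A$, with the outputs of $B$. In this product, $A$ moves whenever the decoder completes a member of $Z$.

The run of $u^\ell$ from $x=(s_t,\text{empty prefix},q)$ returns to $x$. Consider also the path of $z$ from $x$, and let $e$ be its last transition. The run does not use $e$, since otherwise $A$ would read $z$ in $q$.

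Keep the states and transitions of the run and of this path, except that $e$ receives a different output and the target $x$. Send all remaining transitions to $x$, and discard unreachable states. The resulting FSM is strongly connected and has at most $2^kmd\le n$ states.

Started $t$ steps before the end of the closed run, this FSM produces $\omega$ and is in $x$ at position $t$. The response of $x$ to $z$ differs from that of $s_t$. Hence $(\omega,t)$ is not an $n$-certificate. QED.

### 6.2 Proof of the localizer

**Theorem 2.** There is an absolute constant $c$ such that, for all $N,p\ge2$, some $N$-locating word over $p$ letters has length at most
$$(cN^{26}p^2)^{\lfloor\log_2N\rfloor+1}.$$
For $N=n^2$, substituting the members of $Z$ for its letters gives a localizer, with $t$ at the end of the trace.

We need three lemmas. The first and third adapt Lemmas 2.7 and 2.8 of [13].

Fix a table and a list of blocks. Let $G(s,t)$ be the probability that a walk from $s$ ends at $t$. Let $h(s,t)$ be the probability that it visits $t$ at a block boundary, the start included. The rest of a walk after a first visit is a fresh walk, so
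$$G(s,t)=h(s,t)\,G(t,t).\tag{1}$$
Say that $z$ is *near* $t$ if, for some $r\in\{0,1,2,3\}$, a product of $r$ independent uniform blocks takes $t$ to $z$ with probability at least $\eta$.

**Lemma 2.**

- (a) A short walk is good with probability at least $3/4$.
- (b) If $z$ is near a stable state $t$, then $h(z,t)\ge1-\gamma/4$.
- (c) If some state is near both of the stable states $s$ and $t$, then a short walk takes $s$ to $t$ with probability at least $\gamma/4$.

**Proof.** A walk has fewer than $1/\rho$ blocks on average. By Markov's inequality, replacing it by a short walk changes any probability by at most $\gamma/4$.

(a) By (1), a walk takes some state to an unstable state with probability at most $N^2\gamma=1/8$. Also $\gamma/4\le1/8$.

(b) Take $r$ from the definition of nearness. The walk stops before $r$ steps with probability at most $3\rho$. Conditioning on the first $r$ blocks and using (1),
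$$G(t,t)\le3\rho+G(t,t)\bigl(1-\eta(1-h(z,t))\bigr).$$
Hence $1-h(z,t)\le3\rho/(\eta\gamma)=\gamma/4$.

(c) Let $z$ be near both states. Splitting on whether the walk from $z$ visits $s$ gives $G(z,t)\le G(s,t)+1-h(z,s)$. By (1) and (b), $G(s,t)\ge3\gamma/4-\gamma/4=\gamma/2$. QED.

**Lemma 3.** For every list of blocks, a sweep exists and the choice in step 2(c) is possible.

**Proof.** We take a union bound over tables, as for universal traversal sequences [1].

Draw $v_1,\dots,v_J$ independently. By Lemma 2(a) and Hoeffding's inequality, fewer than half are good for a given table with probability at most $e^{-J/8}<N^{-Np}$.

Next, draw $K-p\ge K/2$ independent outcomes of $X$. If $\Pr[s\cdot X=t]\ge4\theta$, the expected number that take $s$ to $t$ is at least $2\theta K$. By Chernoff's bound, there are fewer than $\theta K$ with probability at most $e^{-\theta K/4}=e^{-2N^2p}$. This is less than $N^{-Np-2}$, and there are $N^{Np+2}$ choices of table, $s$ and $t$. QED.

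Call an edge from $s$ to $t$ *heavy* if at least $\theta K$ blocks take $s$ to $t$. Two distinct states are *linked* if there are heavy edges between them in both directions. The *width* is the largest size of a set of pairwise unlinked states within one component.

**Lemma 4.** On any table, if the width after a round is $w\ge2$, then the width before it is at least $2w$.

**Proof.** Let $S$ be a set of $w$ pairwise unlinked states in a component of the new graph. Each $s\in S$ has an incoming new edge, and every new block ends with $F^N$. So $s$ lies on a cycle of the map $F$, of length at most $N$.

From now on, nearness and goodness refer to the old list. Put $U_i=v_1\cdots v_i$. Say that $i$ *joins* distinct $s,t\in S$ if $v_i$ is good and some state is near both $s\cdot U_i$ and $t\cdot U_i$.

Given such an $i$, the inserted walk $v$ takes $s\cdot U_i$ to $t\cdot U_i$ with probability at least $\gamma/4$, by Lemma 2(c). Then $s\cdot X=t\cdot F^{b+1}$, which equals $t$ for at least one of the $N$ values of $b$. If at least $J/N^2$ indices joined $s$ and $t$, we would have
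$$\Pr[s\cdot X=t]\ge\frac{\gamma}{4N^3}=4\theta,$$
and the same with $s$ and $t$ exchanged. Step 2(c) would then link them.

There are fewer than $N^2/2$ pairs, so fewer than $J/2$ indices join some pair. Choose $i$ such that $v_i$ is good and $i$ joins no pair, and write $\hat s=s\cdot U_i$. Let $V_s$ be the set of states near $\hat s$. These sets are pairwise disjoint, and $\hat s\in V_s$.

New blocks are products of old blocks, so $S$ lies in one old component. Each $\hat s$ is on a closed old path through $s$, so it lies in that component too.

Let $C_s\subseteq V_s$ consist of $\hat s$ and its successors by old heavy edges. An old path from $\hat s$ to another $\hat t$ must leave $C_s$. Let $z_s$ be its first state outside $C_s$. This state is in the same component, and it is reached from $\hat s$ in one step, or in two, with probability at least $\theta/K$. Thus $V_s$ contains $z_s$. It also contains every heavy successor of $z_s$, because $\eta=\theta^2/K$.

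The $2w$ states $\hat s,z_s$ are therefore distinct, and no old heavy edge connects states belonging to different $s$. There is no heavy edge from $\hat s$ to $z_s$ either. These states are pairwise unlinked in the old graph. QED.

**Proof of Theorem 2.** Let $k=\lfloor\log_2N\rfloor$. If the final width were at least $2$ on some table, Lemma 4 would give an initial width of at least $2^{k+1}>N$. So for the final list, any two distinct states of a component are linked.

A component that contains a stable state $t$ is closed. Indeed, the target of any edge from that component is near $t$, and by Lemma 2(b) it has a path back to $t$. The last sweep contains a good word, so it takes every state into a closed component.

To see that step 4 is possible, choose each $y_j$ independently: empty with probability $1/2$, and a uniform block otherwise. Whatever the current state in a closed component, $y_j$ takes it to a given state $t$ of that component with probability at least $\theta/2$. The requirement fails for a given table, $s$ and $t$ with probability at most $e^{-\theta K/2}<N^{-Np-2}$. Hence $Y_a$ exists.

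Since $x_a$ begins with $a$, the run saturates every state of the closed component it enters, including its final state.

For the length, note that $K=O(N^7p)$ and $D=O(N^{23}p)$. A new block is a product of at most $(2NJ+1)D=O(N^{26}p^2)$ old blocks. The returned word has at most $JD+2pK=O(N^{25}p^2)$ final blocks. This gives the stated bound.

Finally, let $N=n^2$, and suppose two machines of $\mathcal M_n$ produce the same trace on this word. Their product is an automaton over $Z$ with at most $N$ states. Its final pair of states is saturated, so each $z\in Z$ was applied at some moment when the two machines were in exactly that pair. They gave the same response then. Hence their final signatures agree. QED.

### 6.3 Complexity

**Corollary 1.** For $n,p\ge2$ and $k=\lfloor\log_2n\rfloor$,
$$\binom{p+k}{k+1}\le L(n,p)\le(np)^{O(\log n)}.$$
For each fixed $\epsilon>0$ and all $p\ge n^\epsilon$, we have $L(n,p)=p^{\Theta(\log n)}$.

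**Proof.** Apply Theorem 1 with $m=d=1$, and Theorem 2. The binomial coefficient is at least $p$ and at least $(p/(k+1))^{k+1}$, which gives the second claim. QED.

The lower bound does not depend on having many input symbols. Take $I=\{0,1\}$ and $Z=I^\ell$, with $\ell=\lfloor\frac12\log_2n\rfloor$. Theorem 1 applies to a one-state black box with $k=(\frac12-o(1))\log_2n$. It gives at least $n^{(1/4-o(1))\log_2n}$ inputs, although $Z$ has at most $\sqrt n$ members.

For constant $p$ the binomial bound is weak. For $p=3$, a technique of Robson [12] shows that the $4n^2$ inputs of [6] are nearly optimal.

**Theorem 3.** $L(n,3)=\Omega(n^2/\log n)$.

**Proof.** Let the black box always answer $0$. Consider a certificate with inputs $\sigma_1\cdots\sigma_M$ and position $t$. By Theorem 1, $M\ge3$. Put $g=\lceil\sqrt{M\ln M}\,\rceil$. Let $x\le t$ be the largest position such that either $x\le2g$ or the $2g+1$ letters ending at $x$ have no period at most $g$.

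An automaton with $O(g)$ states can give its first signal at $x$. If $x\le2g$, it counts. Otherwise, the occurrences of the factor of length $2g+1$ ending at $x$ are more than $g$ apart. The distances from $x$ to the ends of the earlier ones thus have product at most $M^{M/g}\le e^g$. By Chebyshev's estimates, the primes in $(2g+1,Cg]$ have a larger product, for a suitable constant $C$. One of them, $Q$, divides none of the distances. The automaton counts modulo $Q$, and uses one more bit to test for the factor just before each position congruent to $x$.

If $x<t$, the window of $2g+1$ letters ending at $x+1$ has a period $\pi\le g$. By induction, so does each window ending at $j$ with $x+1<j\le t$. Indeed, that window has some period $\pi'\le g$, and its first $2g$ letters have both periods. By the theorem of Fine and Wilf [4], they have period $\gcd(\pi,\pi')$. Hence $\sigma_j=\sigma_{j-\pi'}=\sigma_{j-\pi}$.

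On the signal, the automaton enters a cycle of $\pi$ states, each expecting the next letter of this period. If $x=t$, use one state expecting any fixed letter. At the first unexpected letter it leaves the cycle. It then searches for a word of length $O(\log M)$ that does not occur in $\sigma$, and returns to its initial state on finding it.

The run of $\sigma$ can be extended to a closed run. Keeping only that run, and sending all other transitions to the initial state, gives a strongly connected automaton with $O(g)$ states. During $\sigma$, the state at $t$ reads at most two different letters. Put the output $1$ on its transition for a third letter, and $0$ everywhere else. This contradicts the certificate unless $n=O(\sqrt{M\log M})$. QED.

## 7 Discussion

Theorem 1 uses two features of the guarantee in [6]. The first is that $Z$ need not characterize the states. The competing machine may have distinct states with equal signatures. Our result therefore gives no lower bound for inference under the promise that $Z$ is a characterization set.

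The second is certainty. If errors are allowed, a routine Occam argument [2] gives a polynomial length.

**Proposition 1.** For $n\ge2$ and $0<\alpha<1$, the signature of some visited state can be found with error probability at most $\alpha$ by applying $O\bigl((np^2\log n+p\log(1/\alpha))/\alpha\bigr)$ members of $Z$.

**Proof.** Put $b=\lceil p(3np\ln(2n)+\ln(2/\alpha))\rceil$, and apply $\lceil2b/\alpha\rceil$ independent uniform members of $Z$. Choose an $n$-state machine over the alphabet $Z$ that agrees with the trace, with a default response on unused transitions. Report its signature before a uniformly random step.

The black box has at most $n$ responses to each member of $Z$. The chosen machine and its start state thus come from a fixed set of at most $(2n)^{3np}$ candidates. Whenever a candidate has the wrong signature, the next step refutes it with probability at least $1/p$. Some candidate survives $b$ such steps with probability at most $(2n)^{3np}e^{-b/p}\le\alpha/2$. If none does, the reported signature is wrong with probability at most $\alpha/2$. QED.

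Lemma 1 also applies outside testing. Xu and Regan [13] call a nonempty word $W$ a *common return on $q$ states* if, in every automaton over $\Gamma$ with a $q$-element state set $E$, the word $aW$ permutes $E\cdot W$ for each $a$ that is a letter or is empty. They construct one of length $\exp(O(\log^2q))$ when $|\Gamma|$ is polynomial in $q$.

**Corollary 2.** A common return on $q$ states over $p$ letters has length at least $\frac1p\binom{p+k}{k+1}-1$, where $k=\lfloor\log_2q\rfloor$. For $p=q$, the optimal length is $\exp(\Theta(\log^2q))$.

**Proof.** If $W$ were shorter, Lemma 1 would apply to $u=a_1W\cdots a_pW$. Pad the resulting automaton to $q$ states with states fixed by every letter. The state $s=s\cdot u$ lies in $E\cdot W$, so it is on a cycle of each map $a_iW$. The automaton is counter-free, so each $a_iW$ fixes $s$. Then $u$ saturates $s$, a contradiction. QED.

This does not settle the length of binary common returns, which is the case used for separating words.

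## 8 Conclusion

An error-free localizer for arbitrary test sets cannot have length polynomial in $n$ and $p$, but it can have quasi-polynomial length. For $p\ge n^\epsilon$ single inputs, the two bounds agree up to a constant factor in the exponent.

Two problems remain open. First, we do not know whether the exponent $p-1$ of [6] is optimal for fixed $p\ge4$. Second, our upper bound counts only inputs. Its constants are large, its word comes from a probabilistic argument, and the signature is recovered by searching over machines. It would be useful to have an explicit quasi-polynomial localizer whose result can be read efficiently from the trace.
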